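# Neural Tangent Kernel Beyond the Infinitesimal Step: A Jump in the Ordered Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

The ordered phase has been singled out as the only initialization in which the Neural Tangent Kernel (NTK) of a ReLU network with depth comparable to width may stay constant during training. The evidence is that the derivative of the kernel at initialization vanishes in the limit. In this paper, we ask whether the kernel is then also continuous in the learning rate, and we prove that it is not. We solve the first gradient descent step exactly in the infinite-depth-and-width limit, throughout the ordered phase with zero initial biases. The tangent features stay fixed only if the learning rate is exponentially small in depth, and we find the sharp exponent. Above this threshold they jump by an explicit amount, which does not shrink as the learning rate tends to zero. The output then moves by only a fraction $1-\psi\cot\psi$ of the NTK prediction, where $\tan\psi-\psi=\pi(2/\sigma_w^2-1)$. Towards the edge of chaos, the initial NTK, the updated NTK and the response of the output diverge with three different exponents: $1$, $2/3$ and $1/3$.

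## 1. Introduction

Much of the theory of wide Deep Neural Networks (DNNs) rests on linearization. A Gradient Descent (GD) step with learning rate $\eta$ on a sample $(x,y)$ changes the parameters $\mathbf w$ of a network $f$ to

$$\mathbf w_+=\mathbf w+\varepsilon\,\nabla_{\mathbf w}f(x),\qquad \varepsilon:=-\eta\,\frac{\partial\mathcal L}{\partial f(x)},\tag{1}$$

where $\mathcal L$ is the loss. To first order, the output at $\tilde x$ changes by $\varepsilon\,\Theta(\tilde x,x)$, where $\Theta(\tilde x,x):=\langle\nabla_{\mathbf w}f(\tilde x),\nabla_{\mathbf w}f(x)\rangle$ is the NTK. Jacot et al. (2018) showed that, at fixed depth and under a suitable scaling, this description becomes exact at infinite width. Hanin & Nica (2020) showed that the NTK can be random and evolve when depth is comparable to width. We study two factors that decide whether the linearization survives at such depths.

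**Ordered phase.** Initializations fall into an ordered phase, a chaotic phase and the edge of chaos (EOC) between them (Poole et al., 2016). Seleznova & Kutyniok (2022) analyzed ReLU networks with zero initial biases in all three cases. They found that only in the ordered phase is the limiting NTK deterministic, with a vanishing change in the first GD step. They concluded that the NTK regime is possible in this phase alone, although their experiments with Adam show kernel evolution there too. Matveev et al. (2026) report a similar empirical effect for tanh networks with random biases.

**Finite steps.** The first-step results of Hanin & Nica and of Seleznova & Kutyniok, like the analysis of Jelassi et al. (2023), are of first order in $\eta$. They therefore keep the activation pattern of the network frozen. Finite steps can be described at fixed depth by tensor programs (Yang & Hu, 2021) or dynamical mean field theory (Bordelon & Pehlevan, 2022). In that setting, Hajjar et al. (2021) found a parametrization in which the biases dominate the signal and the dynamics depend only weakly on the input. These descriptions do not control errors over a number of layers proportional to the width. We provide such control for the first step and solve the resulting recursion.

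### 1.1. Contributions

We study the **exact first GD step** of fully-connected ReLU DNNs in the ordered phase, where $a:=\sigma_w^2/2<1$.

- We find the **threshold of the NTK regime**. At depth $L$, it lies at $|\varepsilon|=a^{L/2}$, up to subexponential factors.
- Above the threshold, we derive **exact limits** for the output and for the diagonal of the updated NTK. They show that the limits of small learning rate and of infinite depth and width do not commute.
- We compute the **behavior of the jump near the EOC**, including the constants.

## 2. Preliminaries

We consider networks with $L$ layers, hidden width $M$, input dimension $n_0$ and scalar output:

$$\mathbf x^0=x,\qquad \mathbf h^\ell=\mathbf W^\ell\mathbf x^{\ell-1}+\mathbf b^\ell,\qquad \mathbf x^\ell=\phi(\mathbf h^\ell),\qquad f(x)=\mathbf h^L.$$

Here $\phi(t)=\max(t,0)$ and $\phi'(0)=0$. The backpropagated errors are $\boldsymbol\delta^\ell:=\partial f(x)/\partial\mathbf h^\ell$, and

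$$\Theta(x,x)=\sum_{\ell=1}^L\|\boldsymbol\delta^\ell\|^2\bigl(1+\|\mathbf x^{\ell-1}\|^2\bigr).\tag{2}$$

### 2.1. Initialization and parametrization

We use the setting of Seleznova & Kutyniok (2022). The weights are independent centered Gaussians with variance $\sigma_w^2$ divided by the fan-in. The biases start at zero, and all weights and biases are trained. We fix $a=\sigma_w^2/2\in(0,1)$ and take the limit

$$M\to\infty,\qquad L\to\infty,\qquad L=O(M),\qquad n_0/M\to\alpha_0\in(0,\infty).\tag{3}$$

The training input $x$ and the test input $\tilde x$ are deterministic unit vectors, possibly equal. We write $f_+$ and $\Theta_+$ for the network and its NTK after the step (1).

The step size $\varepsilon$ may be any nonzero function of $f(x)$ and $M$. For the quadratic loss with $y\ne0$, we have $\varepsilon=\eta(y-f(x))\sim\eta y$, since $\mathbb E f(x)^2=O(a^L)$.

### 2.2. Information propagation in the ordered phase

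Up to subexponential factors, $\|\mathbf h^\ell\|$ is $a^{\ell/2}$ and $\|\boldsymbol\delta^\ell\|$ is $a^{(L-\ell)/2}$. The sum (2) is therefore carried by the biases of the last layers. These are also the layers with the smallest preactivations, so a tiny bias update $\varepsilon\boldsymbol\delta^\ell$ can overwhelm them. Once it does, the homogeneity of ReLU makes the new activation pattern independent of the size of $\varepsilon$. The next section makes this precise.

## 3. The first GD step

### 3.1. Infinite-depth-and-width limit

We first define the limiting constants. Put

$$\mu(t):=1+\frac{\tan t-t}{\pi},\qquad \kappa(t):=\frac{t-\sin t\cos t}{\pi}.$$

Let $0<\theta<\psi<\pi/2$ be the unique solution (see Lemma A.2) of

$$a\mu(\psi)=1,\qquad \frac{1-a^2\kappa(\theta)}{\cos^2\theta}=\frac{a^2(1-\kappa(\psi))}{\cos^2\psi}.\tag{4}$$

We abbreviate $\mu=\mu(\psi)$, $\kappa=\kappa(\psi)$ and

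$$g=1-\frac\psi\pi,\quad q=g+\frac\theta\pi,\quad \omega=\frac{\sin\psi\cos\psi}{\pi},\quad \nu=\tan\theta,\quad r=\sqrt{\tan^2\psi-\nu^2}.\tag{5}$$

Define

$$A=\begin{pmatrix}1-\kappa&\omega\nu&\omega r\\ \frac{\kappa-a(\mu(\theta)-1)}{\nu}&aq-\omega&\frac{(ag-\omega)r}{\nu}\\ \omega r&-\omega\nu r\cot^2\psi&g-\omega r^2\cot^2\psi\end{pmatrix},\qquad B=\begin{pmatrix}1-\kappa&\kappa/\nu&A_{13}\\ \kappa/\nu&1-\kappa/\nu^2&A_{23}\\ A_{13}&A_{23}&A_{33}+\theta/\pi\end{pmatrix}.$$

Let $\xi_k=(A^\top)^ke_3$, where $e_3=(0,0,1)^\top$, and let

$$N_0=1,\qquad N_{k+1}=qN_k+\xi_k^\top(B-qe_3e_3^\top)\xi_k.\tag{6}$$

The constants are

$$K:=\frac{\pi}{a\tan\psi}=\frac{1-\psi\cot\psi}{1-a},\qquad T_b:=\sum_{k\ge0}a^kN_k,\qquad T_W:=\frac{K^2(1+\nu^2)}{ar^2}\sum_{k\ge0}a^{2k}N_k.$$

They depend only on $a$. Both series converge and have positive sums.

**Theorem 3.1 (GD step in the limit).** *In the limit (3), we have $\Theta(x,x)\to1/(1-a)$ and the following dichotomy. All limits are in probability, and the bounds on $\varepsilon$ need only hold with probability tending to one.*

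1. ***Below the threshold.** If $|\varepsilon|\le a^{\beta L}$ for some $\beta>1/2$, then*
$$\|\nabla_{\mathbf w}f_+(\tilde x)-\nabla_{\mathbf w}f(x)\|\to0,\qquad \Theta_+(\tilde x,\tilde x)\to\frac1{1-a}.$$

2. ***Above the threshold.** If $|\varepsilon|\ge a^{\beta L}$ for some $\beta<1/2$, and $\varepsilon\to\varepsilon_0\in\mathbb R$, then*
$$\frac{f_+(\tilde x)-f(\tilde x)}{\varepsilon}\to K,\qquad \langle\nabla_{\mathbf w}f_+(\tilde x),\nabla_{\mathbf w}f(x)\rangle\to K,\qquad \Theta_+(\tilde x,\tilde x)\to T_b+\varepsilon_0^2\,T_W.$$

Part 2 allows $\varepsilon_0=0$. At depth proportional to width, it covers every constant and every polynomially small learning rate. For each $a\in(0,1)$, the output then moves by only a fraction $1-\psi\cot\psi$ of the NTK prediction. Projecting onto $\nabla_{\mathbf w}f(x)$ also gives

$$\lim\frac{\|\nabla_{\mathbf w}f_+(x)-\nabla_{\mathbf w}f(x)\|}{\|\nabla_{\mathbf w}f(x)\|}\ge\psi\cot\psi>0.$$

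For LeCun initialization ($\sigma_w^2=1$), evaluating the formulas gives $\psi\approx1.352$, $K\approx1.40$ and $T_b\approx1.85$. The linearization predicts the value $2$ for both $K$ and $T_b$. The gradient turns by about $43^\circ$ in one vanishingly small step.

*Remark 1.* Theorem 4.1 of Seleznova & Kutyniok (2022) states that the change of $\Theta(x,x)$ in one step vanishes in the ordered phase. Its proof treats the term of first order in $\eta$. The conclusion does not extend to the actual update (1): since $T_W>0$, the limit in part 2 equals $1/(1-a)$ for at most one value of $|\varepsilon_0|$.

*Remark 2.* The lazy rescaling of Chizat et al. (2019) by a factor $\alpha$ gives $\varepsilon=\eta(y-\alpha f(x))/\alpha$. By part 2, no factor $1\le\alpha\le a^{-\beta L}$ with $\beta<1/2$ makes the step lazy at a fixed learning rate.

### 3.2. Size of the jump

The next theorem compares the updated kernel with the initial one for vanishing learning rates.

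**Theorem 3.2 (Behavior near the EOC).** *As $a\uparrow1$,*

$$K\sim\Bigl(\frac{\pi^2}{3(1-a)}\Bigr)^{1/3},\qquad T_b\sim\frac{237}{70}\Bigl(\frac{\pi^2}{3(1-a)}\Bigr)^{2/3}.$$

*Moreover, $T_b<1/(1-a)$ for $a$ near $0$ and near $1$, and $T_b\neq1/(1-a)$ for all but finitely many $a\in(0,1)$.*

Thus the linearization becomes worse as the initialization approaches the EOC. Close to the EOC, a single small step removes almost all of the kernel's magnitude.

### 3.3. Proof ideas

After the step, the preactivation in each layer has three parts: a multiple of the old preactivation, an independent Gaussian vector, and a multiple of the old backpropagated error. We measure their sizes $s=(m,n,c)$ in units of the bias update. From one layer to the next, they approximately follow a map $\Phi(s)=aF(s)+e_3$ with $F$ positively homogeneous.

The orbit starts exponentially far from the origin and has to pass through a fully nonlinear region. The map is not coordinatewise monotone. However, five quantities are jointly monotone along the orbits that come from infinity, and this forces convergence to a fixed point for every $a<1$ (Lemma A.3). The third coordinate of the fixed point is $K$.

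The updated backward pass is correlated with the weights, so it cannot be treated by gradient independence. Its correlated part evolves by $\sqrt a\,A^\top$, where $A$ is the Jacobian of $F$ at the fixed point. An invariant cone shows that this evolution is stable (Lemma A.4). These stability properties prevent errors of size $o(1)$ per layer from accumulating.

## 4. Conclusions and future work

With zero initial biases, a deterministic NTK with a vanishing time derivative does not put a deep network in the NTK regime. In the ordered phase, that regime ends at an exponentially small learning rate, and beyond it the first step produces an explicit jump.

Our results concern one step on one sample and the diagonal of the updated kernel. Batches, later steps and the window $|\varepsilon|=a^{L/2+o(L)}$ remain open. We expect that $T_b<1/(1-a)$ for every $a$, but we have proved only what Theorem 3.2 states.

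## References

- Bayati, M., Montanari, A. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- Birkhoff, G. Linear transformations with invariant cones. *Amer. Math. Monthly*, 1967.
- Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.*, 2014.
- Bordelon, B., Pehlevan, C. Self-consistent dynamical field theory of kernel evolution in wide neural networks. *NeurIPS*, 2022.
- Chizat, L., Oyallon, E., Bach, F. On lazy training in differentiable programming. *NeurIPS*, 2019.
- Cho, Y., Saul, L. Kernel methods for deep learning. *NeurIPS*, 2009.
- Hajjar, K., Chizat, L., Giraud, C. Training integrable parameterizations of deep neural networks in the infinite-width limit. arXiv:2110.15596, 2021.
- Hanin, B., Nica, M. Finite depth and width corrections to the neural tangent kernel. *ICLR*, 2020.
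- Jacot, A., Gabriel, F., Hongler, C. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- Jelassi, S., Hanin, B., Ji, Z., Reddi, S., Bhojanapalli, S., Kumar, S. Depth dependence of μP learning rates in ReLU MLPs. arXiv:2305.07810, 2023.
- Matveev, M., Esser, P., Kutyniok, G., Seleznova, M. Deviations from the NTK regime in CNNs under joint depth-width scaling. arXiv:2611.25624, 2026.
- Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J., Ganguli, S. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.
- Seleznova, M., Kutyniok, G. Neural tangent kernel beyond the infinite-width limit: effects of depth and initialization. *ICML*, 2022.
- Yang, G., Hu, E. Feature learning in infinite-width neural networks. *ICML*, 2021.

## A. Proofs

### A.1. The layer map

Let $U,V,Z$ be independent standard Gaussians and $X:=\sqrt2\phi(U)$. For $s=(m,n,c)\in\mathcal S:=[0,\infty)^2\times\mathbb R$, put $h_s:=mU+nV+c\,\mathbb 1_{U>0}Z$ and

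$$F_1:=\mathbb E[X\sqrt2\phi(h_s)],\qquad F_2:=\|\sqrt2\phi(h_s)-F_1X\|_{L^2},\qquad F_3:=2\,\mathbb E[Z\phi(h_s)].$$

The map $F:\mathcal S\to\mathcal S$ is Lipschitz, positively homogeneous and fixes $e_1=(1,0,0)^\top$. Let $\Phi:=aF+e_3$ and $S:=F_1^2+F_2^2$.

For a general $s$, we write $p=\sqrt{n^2+c^2}$, $\theta=\arctan(n/m)$ and $\psi=\arctan(p/m)$, and we define $\mu,\kappa,g,q,\omega$ from these angles as in Section 3.1. Note that $\psi$ is the angle between $s$ and $e_1$, and that $g+\omega=1-\kappa$.

For a standard Gaussian $G$ having correlation $\cos\psi$ with $U$, polar coordinates give (cf. Cho & Saul, 2009)

$$2\,\mathbb P(G>0,U>0)=g,\qquad 2\,\mathbb E[\phi(G)\phi(U)]=g\cos\psi+\tfrac{\sin\psi}{\pi},\qquad 2\,\mathbb E[\phi(G)^2\mathbb 1_{U>0}]=1-\kappa.$$

We split according to the sign of $U$, and integrate by parts in $Z$ for $F_3$. This gives $q=2\,\mathbb P(h_s>0)$ for $m>0$, and

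$$F_1=gm+\frac p\pi=\mu m,\qquad F_3=gc,\qquad S=(m^2+p^2)(1-\kappa(\psi))+(m^2+n^2)\kappa(\theta).\tag{7}$$

In particular, $S\le m^2+p^2$ and

$$F_1\ge\max(m,|s|/\pi),\qquad F_2\le p.\tag{8}$$

For $m,p>0$, differentiation gives

$$\nabla F_1=\Bigl(g+\omega,\frac{\omega n}m,\frac{\omega c}m\Bigr),\quad \nabla F_3=\Bigl(\frac{\omega c}m,-\frac{\omega nc}{p^2},g-\frac{\omega c^2}{p^2}\Bigr),\quad \frac{\nabla S}2=\bigl((1+\mu-\mu(\theta))m,\ qn,\ gc\bigr).\tag{9}$$

**Lemma A.1 (Monotonicity).** *On $\mathcal C:=\{m>0,\ 0\le n\le2m,\ c\ge0\}$, the functions $F_1$ and $F_2$ are nondecreasing in each variable. The ratio $F_2/F_1$ is nondecreasing in $n$ and $c$, and is less than $2$. In particular, $\Phi(\mathcal C)\subset\mathcal C$.*

*Proof.* The claim for $F_1$ follows from (9). By homogeneity, we may take $m=1$ in what follows.

Since $q\ge g$, formula (9) shows that $S/F_1^2$ is nondecreasing in $n$ and $c$ provided $g\mu\ge\omega S$. By (7),

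$$\pi^2(g\mu-\omega S)=(\pi-\psi)^2-\sin^2\psi-\sin\psi\cos\psi\,(\theta\sec^2\theta-\tan\theta).$$

The first two terms sum to at least $\pi^2/4-1>1.46$. If $\theta\le\pi/4$, the subtracted product is at most $(\pi/2-1)/2$. If $\pi/4\le\theta\le\arctan2$, then $\psi\ge\theta$ bounds it by

$$\theta\tan\theta-\sin^2\theta\le2\arctan2-4/5<1.42.$$

Hence $F_2/F_1$, and with it $F_2$, is nondecreasing in $n$ and $c$. Letting $c\to\infty$ gives $F_2^2/F_1^2\le\pi^2/2-1<4$.

For the remaining variable, (9) gives

$$F_2\,\partial_mF_2=\mu(\psi)\kappa(\psi)+1-\mu(\theta)\ge1-H(\theta),\qquad H(t):=\mu(t)(1-\kappa(t)).$$

The derivative $H'(t)$ has the sign of $-(\pi-t)\cos2t-\sin t\cos t$. This expression is increasing, because its derivative is $2(\pi-t)\sin2t$. So the maximum of $H$ on $[0,\arctan2]$ is attained at an endpoint. We have $H(0)=1$ and

$$H(\arctan2)=\pi^{-2}(\pi-\arctan2+2)(\pi-\arctan2+2/5)<0.996.\qquad\square$$

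**Lemma A.2 (Fixed point).** *System (4) has a unique solution. The map $\Phi$ has a unique fixed point, $s_*=(K/r)(1,\nu,r)$, which lies in the interior of $\mathcal C$. At $s_*$, put*

$$X^\perp=\frac{\sqrt2\phi(h_{s_*})-F_1X}{F_2},\quad \mathcal X=(X,X^\perp,\sqrt2Z)^\top,\quad \mathcal Y=\sqrt2\,(U,V,\mathbb 1_{U>0}Z)^\top,\quad J=\mathbb 1_{h_{s_*}>0}.$$

*Then $A=DF(s_*)=\mathbb E[J\mathcal X\mathcal Y^\top]$ and $B=\mathbb E[J\mathcal X\mathcal X^\top]$.*

*Proof.* By (7), the fixed point equations are (4) together with $c=1/(1-ag)=K$. The first equation in (4) determines $\psi$. The left side of the second has derivative $1-a^2\theta/\pi>0$ with respect to $\tan^2\theta$, so $\theta$ is unique.

For existence, consider $\nu\mapsto aF_2\bigl(1,\nu,\sqrt{\tan^2\psi-\nu^2}\bigr)-\nu$, and note that $aF_2=F_2/F_1$ here. This function is positive at $0$. It is negative at $\min(2,\tan\psi)$, by Lemma A.1 and (8). So it has a zero in between.

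Substituting $F_2(s_*)=n_*/a$ into (9) gives $DF(s_*)=A$. Differentiating the definition of $F$ under the expectation gives $DF(s_*)=\mathbb E[J\mathcal X\mathcal Y^\top]$.

The variables $X,X^\perp$ are orthonormal, $\mathbb E[(1-J)X^2]=\kappa$, and $X^\perp=-X/\nu$ on $\{J=0\}$. This gives the upper left block of $B$. The third columns of $\mathbb E[J\mathcal X\mathcal X^\top]$ and $A$ differ by the contribution of $\{U<0\}$. On this event $Z$ is independent of $(J,X,X^\perp)$, so the difference is $(0,0,\theta/\pi)^\top$. $\square$

**Lemma A.3 (Orbits from infinity).** *Let $(s_k)_{k\in\mathbb Z}\subset\mathcal S$ be an orbit of $\Phi$ with $|s_k|\to\infty$ and $\psi_k\to0$ as $k\to-\infty$. Then $s_k\to s_*$ as $k\to+\infty$.*

*Proof.* Call step $k$ *monotone* if $s_k\in\mathcal C$ and, in passing from $k$ to $k+1$, the quantities $m,n,c$ do not increase while $n/m$ and $c/m$ do not decrease.

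**Part 1. All sufficiently early steps are monotone.** By (8), $a^jm_{k-j}\le m_k$. Hence $a^jp_{k-j}\to0$ as $j\to\infty$. Iterating $c_{k+1}=1+ag_kc_k$ and $n_{k+1}^2\le a^2(n_k^2+c_k^2)$ then gives

$$1\le c_k\le\bar c:=\frac1{1-a},\qquad n_k\le\bar n:=\frac{a\bar c}{\sqrt{1-a^2}}.$$

As $k\to-\infty$, we have $m_{k+1}/m_k\to a$. Expanding (7) for large $m$ gives

$$\bar c-c_{k+1}=a(\bar c-c_k)+\frac{ac_kp_k+o(1)}{\pi m_k},$$

$$\bar n^2-n_{k+1}^2=a^2(\bar n^2-n_k^2)+a^2(\bar c^2-c_k^2)+\frac{2a^2(2p_k^3-n_k^3)+o(1)}{3\pi m_k}.$$

We sum these recursions from $-\infty$. This shows first that $c_k\to\bar c$ and $n_k\to\bar n$, and then that $m_k(\bar c-c_k)$ and $m_k(\bar n^2-n_k^2)$ have finite positive limits.

For very negative $k$, both deficits therefore grow by a factor $1/a+o(1)$ per step, and so do $n_k/m_k$ and $c_k/m_k$. These steps are monotone.

**Part 2. If step $k$ is monotone, so is step $k+1$.** Lemma A.1 gives the required inequalities for $m$, $n$ and $n/m$. Since $\psi_{k+1}\ge\psi_k$, we have $g_{k+1}c_{k+1}\le g_kc_k$, which gives the inequality for $c$.

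It remains to treat $r_k:=c_k/m_k$. The identity

$$r_{k+1}=\frac{1+ag_kc_k}{ap_k/\pi+ag_km_k}$$

exhibits $r_{k+1}$ as a convex combination of $\pi/(ap_k)$ and $r_k$ with positive weights. From $r_{k+1}\ge r_k$ and $p_{k+1}\le p_k$, we get

$$r_{k+1}\le\frac{\pi}{ap_k}\le\frac{\pi}{ap_{k+1}}.$$

The same identity at the next index yields $r_{k+2}\ge r_{k+1}$.

All coordinates are thus nonincreasing and nonnegative, so the orbit converges to a fixed point. $\square$

**Lemma A.4 (Stability).** *The spectral radius $\rho$ of $A$ satisfies $\rho<a^{-1/2}$.*

*Proof.* We work at $s_*$, where $\mu=1/a=g+\omega+\omega\tan^2\psi$. Write tangent vectors as $(m\dot m,n\dot n,c\dot c)$, and put $\dot p=(n^2\dot n+c^2\dot c)/p^2$. By (9), the image under $aA$ satisfies

$$\dot m'=a\bigl[(g+\omega)\dot m+\omega\tan^2\psi\;\dot p\bigr],\qquad \dot c'=a\bigl[g\dot c+\omega(\dot m-\dot p)\bigr].\tag{10}$$

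The cone $\{0\le\dot n\le\dot m,\ 0\le\dot c\le\dot m\}$ is invariant. Indeed, $0\le\dot n'\le\dot m'$ follows from Lemma A.1 and homogeneity. From (10), $\dot c'\ge0$ and $\dot m'-\dot c'=a[g(\dot m-\dot c)+\dot p\tan\psi/\pi]\ge0$.

A matrix preserving a closed convex pointed cone with nonempty interior has an eigenvector in the cone whose eigenvalue is the spectral radius (Birkhoff, 1967). Take such an eigenvector of $A$, with $\dot m=1$. Then (10) gives

$$\mu-\rho=(\mu-g-\omega)(1-\dot p),\qquad (\rho-g)\dot c=(\mu-\rho)\cot^2\psi.\tag{11}$$

Next, apply $\tfrac12dS=F_1dF_1+F_2dF_2$ to the eigenvector and to $s_*$ itself. This gives

$$\mu(\rho-1)+\mu(\theta)-1+(\mu\rho-q)\nu^2\dot n=gr^2\dot c,\tag{12}$$

$$\mu(\mu-1)+\mu(\theta)-1+(\mu^2-q)\nu^2=gr^2.\tag{13}$$

In (12) and (13), only $\mu(\theta)$ is a function value. The leading terms are products with the number $\mu$.

Suppose that $\rho\ge\sqrt\mu$. Then $w:=(\rho-1)/(\mu-1)\ge1/(1+\sqrt\mu)$. Since $g+\omega\le1$ and $\rho-g\ge\psi/\pi$, equations (11) give

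$$w\le\dot p\le1,\qquad \dot c\le(1-w)\Lambda,\qquad \Lambda:=\frac{\tan\psi-\psi}{\psi\tan^2\psi}.$$

The inequality $\arctan t\ge t/(1+t^2/3)$ gives $\Lambda\le1/3$. Also, $0\le1-\psi\cot\psi\le1-\cos\psi\le2\psi/\pi\le1$ gives

$$(\mu-1)\Lambda=\frac{(1-\psi\cot\psi)^2}{\pi\psi}\le\frac2{\pi^2}.$$

The function $(1-w)/w^2$ is decreasing on $(0,1]$, so

$$\frac{\dot c}{w^2}\le(\mu+\sqrt\mu)\Lambda\le\Bigl(2+\frac32(\mu-1)\Bigr)\Lambda\le\frac23+\frac3{\pi^2}<1.$$

Thus $\dot c<w\le\dot p$, which forces $\dot n\ge w$. Moreover, $\mu\rho-q\ge w(\mu^2-q)$. Comparing term by term with (13), the left side of (12) is at least $w^2gr^2$. Its right side is smaller, a contradiction. $\square$

Since $q\le1$, Lemma A.4 also shows that the series defining $T_b$ and $T_W$ converge.

**Lemma A.5 (Perturbed orbits).** *For each $M$, let $(s_\ell)_{\ell\ge2}\subset\mathcal S$ satisfy $|s_{\ell+1}-\Phi(s_\ell)|\le o(1)|s_\ell|$ uniformly in $\ell$, and let $|s_2|\to\infty$. For every small $d>0$, there are a constant $C$ and indices*

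$$\tau=(1+O(d))\frac{\log|s_2|}{\log(1/a)}$$

*such that the following hold for large $M$.*

*(i) If $C\le\ell<\tau$, then $\psi(s_\ell)\le d$ and $|s_{\ell+1}|/|s_\ell|=a+O(d)$.*

*(ii) If $\ell\ge\tau$, then $|s_\ell|\le C$. If $\ell\ge\tau+C$, then $|s_\ell-s_*|\le d$.*

*Proof.* We first show that $\psi(F^k(s))\to0$ uniformly in $s\ne0$. Let $\nu_k=n_k/m_k$ and $r_k=|c_k|/m_k$ along an orbit of $F$. By (7) and (8), we have $\nu_1,r_1\le\pi$ and

$$r_{k+1}\le\Gamma(r_k),\qquad \nu_{k+1}\le\Gamma\Bigl(\sqrt{\nu_k^2+r_k^2}\Bigr),\qquad \Gamma(t):=\frac t{\mu(\arctan t)}.$$

The function $\Gamma$ is continuous and increasing, with $\Gamma(t)<\min(t,\pi)$ for $t>0$. So all orbits are dominated by the solution of this recursion with equalities, started at $(\pi,\pi)$. For that solution, $r_k\to0$ and $\limsup\nu_k\le\Gamma(\limsup\nu_k)$, so $\nu_k\to0$.

The map $F$ is Lipschitz and homogeneous, with $|F(s)|\ge|s|/\pi$. Comparing the perturbed orbit with an orbit of $aF$ over a fixed number of steps therefore gives:

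$(*)$ For every $d>0$, there are $k$ and $R$ such that, for large $M$, $\psi(s_\ell)\le d$ whenever $|s_{\ell-k}|,\dots,|s_{\ell-1}|\ge R$.

Take $R\ge1/d$, and let $\tau$ be the first index with $|s_\tau|<R$. Statement (i) follows from $(*)$ and $F(e_1)=e_1$. By (8), we always have $|s_{\ell+1}|\ge a|s_\ell|/4$. Together these give the formula for $\tau$, and in particular $\tau\to\infty$.

By Lemma A.4, $\Phi$ is a contraction near $s_*$ in a suitable norm. For large $M$, a perturbed orbit that enters a fixed small ball of this norm never leaves it.

Suppose that the entrance time minus $\tau$ diverges along a subsequence. Along a further subsequence, $s_{\tau+k}$ converges for each $k\in\mathbb Z$, and the limits form an exact orbit of $\Phi$. As $k\to-\infty$, its norm diverges by (i), and its angle $\psi$ tends to zero by $(*)$. By Lemma A.3, it converges to $s_*$, a contradiction. So the entrance time is at most $\tau+C$, which proves (ii). $\square$

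### A.2. Forward and backward propagation after the step

Multiply all backpropagated errors by $\operatorname{sign}\varepsilon$. The updates then read $\Delta\mathbf b^\ell=|\varepsilon|\boldsymbol\delta^\ell$ and $\Delta\mathbf W^\ell=|\varepsilon|\boldsymbol\delta^\ell(\mathbf x^{\ell-1})^\top$.

A subscript $+$ refers to the updated network at $\tilde x$, and vectors without it refer to the initial network at $x$. The diagonal matrices $D^\ell$ and $D^\ell_+$ are the activation patterns.

Let $(\hat{\mathbf x}^\ell,\check{\mathbf x}^\ell)$ be the Gram–Schmidt orthonormalization of $(\mathbf x^\ell,\mathbf x_+^\ell)$, completed arbitrarily in degenerate cases. Define $(\hat{\boldsymbol\delta}^\ell,\check{\boldsymbol\delta}^\ell)$ in the same way for $\ell<L$, and let $\hat{\boldsymbol\delta}^L=\operatorname{sign}\varepsilon$. Vector errors below are measured in the Euclidean norm.

**Lemma A.6 (Gaussian representation).** *There are independent $\mathcal N(0,I/M)$ vectors $\mathbf u^\ell,\mathbf v^\ell,\mathbf z^\ell,\mathbf t^\ell$, $1\le\ell<L$, such that the following hold with probability tending to one, uniformly in $\ell$.*

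*(a) For $\ell\ge2$, $\mathbf W^\ell\hat{\mathbf x}^{\ell-1}=\sigma_w\mathbf u^\ell$, and the component of $\mathbf W^\ell\check{\mathbf x}^{\ell-1}$ orthogonal to $\hat{\boldsymbol\delta}^\ell$ is $\sigma_w\mathbf v^\ell+o(1)$. For $\ell=1$, the two products equal $\sigma_w\sqrt{M/n_0}$ times $\mathbf u^1$ and $\mathbf v^1$.*

*(b) $(\mathbf W^{\ell+1})^\top\hat{\boldsymbol\delta}^{\ell+1}=\sigma_w\mathbf z^\ell+o(1)$.*

*(c) For $\ell\le L-2$,*
$$(\mathbf W^{\ell+1})^\top\check{\boldsymbol\delta}^{\ell+1}=\sigma_w\bigl(\mathbf t^\ell+\langle\check{\boldsymbol\delta}^{\ell+1},\mathbf u^{\ell+1}\rangle\hat{\mathbf x}^\ell+\langle\check{\boldsymbol\delta}^{\ell+1},\mathbf v^{\ell+1}\rangle\check{\mathbf x}^\ell\bigr)+o(1).$$

*(d) The empirical law of $\sqrt M(\mathbf u_i^\ell,\mathbf v_i^\ell,\mathbf z_i^\ell)$, $i\le M$, is within $o(1)$ of the law of $(U,V,Z)$ in the 2-Wasserstein distance.*

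*(e) $\|D_+^\ell\mathbf t^\ell\|^2=\operatorname{tr}D_+^\ell/M+o(1)$. The inner products of $D_+^\ell\mathbf t^\ell$ with $\mathbf u^\ell,\mathbf v^\ell,\mathbf z^\ell,\hat{\mathbf x}^\ell,\check{\mathbf x}^\ell,\hat{\boldsymbol\delta}^\ell$ are $o(1)$.*

*Proof.* We use Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011). Suppose that a matrix with i.i.d. centered Gaussian entries has been multiplied on both sides by adaptively chosen vectors. Conditionally on the results, it equals a known matrix plus $P\widetilde{\mathbf W}P'$. Here $\widetilde{\mathbf W}$ is an independent copy, and $P,P'$ project onto the orthogonal complements of the vectors already used on each side. This also holds jointly for several independent matrices.

Reveal the products in four passes: initial forward, initial backward, updated forward and updated backward. The new Gaussian parts, completed to isotropic vectors by auxiliary randomness, define $\mathbf u^\ell$, $\mathbf z^\ell$, $\mathbf v^\ell$ and $\mathbf t^\ell$, respectively. The vector $\mathbf t^{L-1}$ is purely auxiliary. Each vector is independent of everything revealed before it.

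Gaussian tail bounds and a union bound give (e). They also show that removing at most two previously revealed directions from one of these vectors changes it by $o(1)$. This gives (a). In (c), the two additional terms are the known part, since $\check{\boldsymbol\delta}^{\ell+1}\perp\hat{\boldsymbol\delta}^{\ell+1}$.

For (d), Wasserstein convergence is determined by countably many test functions of at most quadratic growth. For each of them, a fixed deviation has probability $O(M^{-2})$ by a fourth moment bound. There are only $O(M)$ layers.

For (b), we must show that the known part $\sigma_w\zeta_{\ell+1}\hat{\mathbf x}^\ell$ is small, where $\zeta_\ell:=\langle\hat{\boldsymbol\delta}^\ell,\mathbf W^\ell\hat{\mathbf x}^{\ell-1}\rangle/\sigma_w$. Let $P_\ell$ be the projection orthogonal to $\hat{\mathbf x}^\ell$. Then $\boldsymbol\delta^\ell$ is a positive multiple of $D^\ell P_\ell\mathbf z^\ell+\zeta_{\ell+1}\hat{\mathbf x}^\ell$. The first summand is orthogonal to both $\mathbf u^\ell$ and $\hat{\mathbf x}^\ell$, so for $2\le\ell<L$,

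$$\zeta_\ell^2\le\zeta_{\ell+1}^2\,\frac{\|\phi(\mathbf u^\ell)\|^2}{\|D^\ell P_\ell\mathbf z^\ell\|^2}.$$

Condition on the patterns $D^\ell$. With probability tending to one, all of them have trace $k_\ell\ge M/4$. The fractions are then independent ratios $\chi^2_{k_\ell}/\chi^2_{k_\ell-1}$ of independent chi-squared variables, with means $k_\ell/(k_\ell-3)=1+O(1/M)$.

Since $L=O(M)$, the maximal inequality for nonnegative martingales shows that the largest partial product, starting from the last layer, is bounded in probability. As $\mathbb E\zeta_L^2=1/M$, we get $\max_{\ell\ge2}|\zeta_\ell|\to0$. $\square$

From now on, we argue deterministically along an arbitrary sequence of outcomes satisfying Lemma A.6 and the hypotheses on $\varepsilon$. This suffices for convergence in probability. By (a), (b) and (d),

$$\hat{\mathbf x}^\ell=\sqrt2\phi(\mathbf u^\ell)+o(1),\qquad \hat{\boldsymbol\delta}^\ell=\sqrt2D^\ell\mathbf z^\ell+o(1),\qquad \frac{\|\boldsymbol\delta^\ell\|}{\|\boldsymbol\delta^{\ell+1}\|}=\sqrt a+o(1).\tag{14}$$

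Likewise, $\|\mathbf x^\ell\|/\|\mathbf x^{\ell-1}\|=\sqrt a+o(1)$ for $\ell\ge2$. Hence (2) gives $\Theta(x,x)\to1/(1-a)$. Also, $\max_\ell\|\Delta\mathbf W^\ell\|\le|\varepsilon|a^{L/2+o(L)}\to0$.

Let $b_\ell:=|\varepsilon|\,\|\boldsymbol\delta^\ell\|$ be the size of the bias update, so that $b_\ell\le|\varepsilon|$ for large $M$. For $2\le\ell\le L$, define $s_\ell=(m_\ell,n_\ell,c_\ell)\in\mathcal S$ by

$$\mathbf x_+^{\ell-1}=\frac{b_\ell}{\sqrt a}\bigl(m_\ell\hat{\mathbf x}^{\ell-1}+n_\ell\check{\mathbf x}^{\ell-1}\bigr),\qquad c_\ell=1+\frac{\langle\hat{\boldsymbol\delta}^\ell,\mathbf W^\ell\mathbf x_+^{\ell-1}\rangle}{b_\ell}.\tag{15}$$

For $\ell>L$, extend the sequence by iterating $\Phi$.

**Lemma A.7 (Forward propagation).** *The sequence $(s_\ell)$ satisfies the hypotheses of Lemma A.5, and $\max_\ell\|\mathbf x_+^\ell\|=O(1)$. For each fixed $k\geq0$:*

- *below the threshold, $\psi(s_{L-k})\to0$ and $\|\mathbf x_+^{L-k-1}\|\to0$;*
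- *above the threshold, $s_{L-k}\to s_*$.*

*Proof.* Split $\mathbf W^\ell\mathbf x_+^{\ell-1}$ into its parts along and orthogonal to $\hat{\boldsymbol\delta}^\ell$, and add the updates. For $2\le\ell<L$, Lemma A.6 and (14) give

$$\mathbf h_+^\ell=\sqrt2\,b_\ell\bigl(m_\ell\mathbf u^\ell+n_\ell\mathbf v^\ell+c_\ell D^\ell\mathbf z^\ell+o(|s_\ell|)\bigr).\tag{16}$$

Apply $\phi$ and use (d). Up to errors $o(b_\ell|s_\ell|)$, the coordinates of $\mathbf x_+^\ell$ along $\hat{\mathbf x}^\ell$ and $\check{\mathbf x}^\ell$ are $b_\ell F_1(s_\ell)$ and $b_\ell F_2(s_\ell)$, and $\sigma_w\langle\mathbf z^\ell,\mathbf x_+^\ell\rangle=\sqrt a\,b_\ell F_3(s_\ell)$. Together with (b) and $b_\ell/b_{\ell+1}=\sqrt a+o(1)$, this yields

$$s_{\ell+1}=\Phi(s_\ell)+o(|s_\ell|).$$

In the first layer, $b_1\to0$, so $\|\mathbf x_+^1\|^2\to a/\alpha_0$. Hence $b_2|s_2|$ is bounded above and away from zero, and

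$$|s_2|=|\varepsilon|^{-1}a^{-L/2+o(L)}\to\infty.$$

For every small $d$, Lemma A.5 now gives $\tau>L$ below the threshold and $L-\tau\to\infty$ above it. This proves the claims about $s_{L-k}$.

Finally, $\|\mathbf x_+^{\ell-1}\|\le b_\ell|s_\ell|/\sqrt a$. The right side is bounded for $\ell\le C$ and for $\ell\ge\tau$. In between, it shrinks by a factor $\sqrt a+O(d)$ per layer. This proves the claims about the activations. $\square$

For the backward pass, define the $M\times3$ matrices

$$\mathbf X_\ell=[\hat{\mathbf x}^\ell,\ \check{\mathbf x}^\ell,\ \sqrt2\mathbf z^\ell],\qquad \mathbf Y_\ell=[\sqrt2\mathbf u^\ell,\ \sqrt2\mathbf v^\ell,\ \hat{\boldsymbol\delta}^\ell].$$

Put $N^\ell=\|\boldsymbol\delta_+^\ell\|^2$ and $\xi^\ell=\mathbf Y_\ell^\top\boldsymbol\delta_+^\ell$, with $N^L=1$ and $\xi^L=e_3$. Let $\gamma^\ell$ be the third coordinate of $\xi^\ell$.

**Lemma A.8 (Backpropagation).** *There are constants $C$ and $\vartheta<1$ such that, for large $M$, $N^{L-k}\le C\vartheta^k$ for all $k<L$. For each fixed $k$,*

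$$(a^{-k/2}\xi^{L-k},\ a^{-k}N^{L-k})\to\begin{cases}(e_3,1)&\text{below the threshold,}\\(\xi_k,N_k)&\text{above the threshold.}\end{cases}$$

*Proof.* **Part 1. The recursion.** In layer $\ell+1$, write $\boldsymbol\delta_+=\gamma\hat{\boldsymbol\delta}+\sqrt{N-\gamma^2}\,\check{\boldsymbol\delta}$. The second term is absent in layer $L$. In the hidden layers, $\hat{\boldsymbol\delta}$ has inner products $o(1)$ with $\mathbf u$ and $\mathbf v$. So (b) and (c) give

$$\boldsymbol\delta_+^\ell=\sqrt a\,D_+^\ell\Bigl(\mathbf X_\ell\xi^{\ell+1}+\sqrt{2\bigl(N^{\ell+1}-(\gamma^{\ell+1})^2\bigr)}\;\mathbf t^\ell\Bigr)+o\bigl(\sqrt{N^{\ell+1}}\bigr).$$

Set

$$A_\ell=\mathbf X_\ell^\top D_+^\ell\mathbf Y_\ell,\qquad B_\ell=\mathbf X_\ell^\top D_+^\ell\mathbf X_\ell,\qquad q_\ell=2\operatorname{tr}D_+^\ell/M.$$

These are uniformly bounded. By (e),

$$\begin{aligned}\xi^\ell&=\sqrt a\,A_\ell^\top\xi^{\ell+1}+o\bigl(\sqrt{N^{\ell+1}}\bigr),\\ N^\ell&=aq_\ell N^{\ell+1}+a\,(\xi^{\ell+1})^\top(B_\ell-q_\ell e_3e_3^\top)\xi^{\ell+1}+o(N^{\ell+1}).\end{aligned}\tag{17}$$

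**Part 2. The coefficients.** Consider any sequence of layers along which the direction of $s_\ell$ tends to that of $s\in\{s_*,e_1\}$. The variable $h_s$ has no atom at zero. By (16) and (d), $D_+^\ell$ therefore agrees with the sign pattern of $h_s(\mathbf u^\ell,\mathbf v^\ell,\mathbf z^\ell)$ outside $o(M)$ coordinates. By (d), these coordinates carry $o(1)$ of the norms of $\mathbf u^\ell,\mathbf v^\ell,\mathbf z^\ell$.

Suppose that $s_\ell\to s_*$. Since $F_2(s_*)>0$, the vector $\check{\mathbf x}^\ell$ is within $o(1)$ of $X^\perp$ evaluated coordinatewise at $(\mathbf u^\ell,\mathbf v^\ell,\mathbf z^\ell)$. Lemma A.2 then gives $(A_\ell,B_\ell,q_\ell)\to(A,B,q)$.

Suppose instead that $\psi(s_\ell)\to0$. Then $D_+^\ell$ can be replaced by $D^\ell$ in $A_\ell$, $(B_\ell)_{33}$ and $q_\ell$. Using only that $\check{\mathbf x}^\ell$ is a unit vector orthogonal to $\hat{\mathbf x}^\ell$, we get

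$$q_\ell\to1,\qquad (B_\ell)_{33}\to1,\qquad A_\ell=\begin{pmatrix}1&0&0\\0&\upsilon_\ell&\upsilon'_\ell\\0&0&1\end{pmatrix}+o(1),\qquad |\upsilon_\ell|,|\upsilon_\ell'|\le1.\tag{18}$$

The limits for fixed $k$ now follow from (17) and Lemma A.7 by induction.

**Part 3. The uniform bound.** Choose $\vartheta_0<1$ larger than both $\sqrt a$ and $\sqrt a\rho$, which is possible by Lemma A.4. There is a norm on $\mathbb R^3$ in which $\|\sqrt aA^\top\|<\vartheta_0$. The triangular matrices in (18) satisfy the same bound, uniformly, in the weighted $\ell^1$ norm with weights $(1,1,\iota)$ for a small $\iota>0$.

Fix $d$ small in Lemma A.5, and consider the ranges $C\le\ell<\tau$ and $\ell\ge\tau+C$. In each of them, Part 2 and (17) give, in the corresponding norm,

$$\|\xi^\ell\|\le\vartheta_0\|\xi^{\ell+1}\|+o\bigl(\sqrt{N^{\ell+1}}\bigr),\qquad \sqrt{N^\ell}\le\vartheta_0\sqrt{N^{\ell+1}}+C'\|\xi^{\ell+1}\|.$$

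For a small $\iota'>0$, the quantity $\|\xi^\ell\|+\iota'\sqrt{N^\ell}$ thus contracts by a fixed factor per layer within each range. It is comparable to $\sqrt{N^\ell}$. Only boundedly many layers lie outside the two ranges, and by (17) each of them increases $N^\ell$ by at most a constant factor. $\square$

In particular, $N_k\ge0$ for all $k$, so $T_b$ and $T_W$ are positive.

**Proof of Theorem 3.1.** Backpropagation gives

$$\Theta_+(\tilde x,\tilde x)=\sum_\ell N^\ell\bigl(1+\|\mathbf x_+^{\ell-1}\|^2\bigr),$$

$$\langle\nabla_{\mathbf w}f_+(\tilde x),\nabla_{\mathbf w}f(x)\rangle=\sum_\ell\|\boldsymbol\delta^\ell\|\,\gamma^\ell\bigl(1+\langle\mathbf x^{\ell-1},\mathbf x_+^{\ell-1}\rangle\bigr).$$

By Lemmas A.7 and A.8, the terms with $\ell=L-k$ are dominated by a geometric sequence in $k$. We can therefore pass to the limit term by term.

**Case 1: Below the threshold.** Both sums tend to $\sum_ka^k=1/(1-a)$, as does $\Theta(x,x)$. Expanding the squared distance between the two gradients proves the claim.

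**Case 2: Above the threshold.** By (15),

$$\|\mathbf x_+^{L-k-1}\|^2\to\varepsilon_0^2\,a^{k-1}(m_*^2+n_*^2),$$

so the first sum tends to $T_b+\varepsilon_0^2T_W$.

Since $\|\mathbf x^{L-k-1}\|\to0$, the second sum tends to $\sum_ka^ke_3^\top A^ke_3=e_3^\top(I-aA)^{-1}e_3$. Homogeneity gives $F(s_*)=As_*$, hence $(I-aA)s_*=e_3$. The limit is therefore $c_*=K$.

Finally, (15) gives $f_+(\tilde x)/\varepsilon=c_L+\langle\mathbf x^{L-1},\mathbf x_+^{L-1}\rangle\to K$. We also have $f(\tilde x)/\varepsilon\to0$ in probability, because $\mathbb Ef(\tilde x)^2=O(a^L)$. $\square$

### A.3. Size of the jump

**Proof of Theorem 3.2.** Summing (6) gives

$$(1-aq)\,T_b=1+a\Sigma,\qquad \Sigma:=\sum_{k\ge0}a^k\,\xi_k^\top(B-qe_3e_3^\top)\xi_k.\tag{19}$$

**Part 1. The fixed point as $a\uparrow1$.** Put $\chi=\psi/\pi$ and $j=(1-a)/a$. By (4), $j\sim\psi^3/(3\pi)$. This gives the asymptotics of $K\sim1/\chi$.

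We have $1-q\le(\tan\psi-\nu)/\pi\le r^2/(\pi\tan\psi)$, so $(1-q)\nu^2=o(r^2)$. Equation (13) then gives $r^2=O(\psi^3)$, and hence $\theta\sim\psi$. Substituting back,

$$r^2\sim2j,\qquad 1-aq\sim1-q\sim\frac{r^2}{2\pi\psi}\sim\frac{\chi^2}3.$$

**Part 2. The sum $\Sigma$.** Let $E=\operatorname{diag}(1,\nu,r)$, and set

$$\hat A=aE^{-1}AE,\qquad \hat B=r^2E^{-1}(B-qe_3e_3^\top)E^{-1}.$$

Then $\Sigma=\sum_ka^{-k}(e_3^\top\hat A^k)\hat B(e_3^\top\hat A^k)^\top$. The explicit entries give

$$\hat B_{11}\sim2j,\qquad \hat B_{22}\sim\hat B_{23}\sim\tfrac23\chi,\qquad \hat B_{33}=O(\chi^2),\qquad \hat B_{12},\hat B_{13}=O(\chi^4).$$

The first row of $\hat A$ is $(1-3j,\,3j,\,0)+o(j)$, and

$$\frac{\hat A-I}{\chi}\to Q:=\begin{pmatrix}0&0&0\\1/3&-1&2/3\\1&-1&-1\end{pmatrix}.$$

The eigenvalues of $Q$ are simple. They are $0$, with right eigenvector $(1,3/5,2/5)^\top$, and $-1\pm i\Omega$, where $\Omega=\sqrt{2/3}$.

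By the first row of $\hat A$, the eigenvalue of $\hat A$ corresponding to $0$ is $\lambda_0=1-\tfrac65j+o(j)$. Its left eigenvector is $(1,O(\chi^2),O(\chi^2))$, because $j=O(\chi^3)$ and the lower right block of $Q$ is invertible. Hence, uniformly in $k$,

$$e_3^\top\hat A^k=\bigl(\tfrac25+o(1)\bigr)\lambda_0^k\,\bigl(1,O(\chi^2),O(\chi^2)\bigr)+O(e^{-k\chi/2}).$$

As $k\chi\to t$, the last two coordinates converge to those of $e_3^\top e^{tQ}$, namely $-e^{-t}\sin(\Omega t)/\Omega$ and $e^{-t}\cos(\Omega t)$.

By these bounds, the entries $\hat B_{12},\hat B_{13},\hat B_{33}$ contribute $o(1)$ to $\Sigma$. The entry $\hat B_{11}$ contributes

$$2j\cdot\frac4{25}\cdot\frac1{1-\lambda_0^2/a}+o(1)\to\frac8{25}\cdot\frac57=\frac8{35}.$$

By dominated convergence, the contribution of $\hat B_{22}$ and $\hat B_{23}=\hat B_{32}$ tends to

$$\frac23\int_0^\infty e^{-2t}\Bigl(\frac{\sin^2\Omega t}{\Omega^2}-\frac{2\sin\Omega t\cos\Omega t}{\Omega}\Bigr)dt=\frac1{10}-\frac15.$$

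Thus $\Sigma\to9/70$, and (19) gives $T_b\sim\frac{79}{70}\cdot\frac3{\chi^2}$, as claimed. In particular, $T_b<1/(1-a)$ near $a=1$.

**Part 3. The remaining values of $a$.** By Lemma A.2 and the Cauchy–Schwarz inequality, the entries of $A$ and $B$ are bounded uniformly in $a$. So $T_b=1+aB_{33}+O(a^2)$ as $a\downarrow0$. Here

$$B_{33}\le q\le1-\frac{\psi-\arctan2}\pi,\qquad \psi\to\frac\pi2.$$

Hence $T_b<1/(1-a)$ near $a=0$.

By the implicit function theorem, $\psi$ and $\theta$ are real-analytic in $a\in(0,1)$. The sum $\Sigma$ is linear in $(I-aA^\top\otimes A^\top)^{-1}$, and this inverse exists by Lemma A.4. Therefore $T_b-1/(1-a)$ is real-analytic on $(0,1)$. It is nonzero near both endpoints, so it has finitely many zeros. $\square$
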